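# Provably Better than Averaging: Optimal Symmetrisation of Trained Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained model is usually made equivariant by averaging it over the group, which deletes its anti-symmetric part. We ask whether one can do better without access to the training data. For Gaussian least-squares regression one usually can, because the deleted part carries information about the training inputs. In the underparameterised regime we classify the representations for which averaging is minimax: there are only four families. For representations with small multiplicities and at least as many outputs as inputs, we find the minimax risk with its sharp constant, on both sides of the interpolation threshold. An explicit non-linear function of the weights attains it. Unlike averaging, this function is unbiased and has no double descent peak, and its risk is asymptotically at most twice that of retraining an equivariant model on the original data.

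## 1 Introduction

Suppose that we receive a trained model without its training data, and we know that the task has a symmetry. The standard remedy is to average the model over the group. Elesedy & Zaidi (2021) justified this by splitting a predictor into orthogonal symmetric and anti-symmetric parts. Averaging deletes the second part and lowers the test error by exactly its squared norm. For least squares they calculated the expected saving in terms of group characters.

This shows that averaging is better than doing nothing. It does not show that averaging is the best use of the model. There is reason to expect that it is, since the average is the nearest equivariant predictor. Moreover, when the number of examples exceeds the input dimension, the distribution of the anti-symmetric part does not depend on the target at all.

However, the errors in the two parts come from the same training inputs. A direction that those inputs explored poorly produces large errors in every output coordinate. The anti-symmetric part reveals these directions, and this can be used to correct the symmetric part. This paper determines when such a correction exists and how much it is worth.

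### 1.1 Our Contributions

Our main result is Theorem 5. Let $W\in\mathbb R^{d\times k}$ be the minimum-norm least-squares estimate of an equivariant linear map from $n$ Gaussian examples with noise variance $\sigma_\xi^2$. Let $(\chi_\psi|\chi_\phi)$ be the dimension of the space of equivariant maps. Among all procedures that see only $W$, the smallest worst-case excess test error is

$$
(1+o(1))\,\sigma_\xi^2\,\frac{(\chi_\psi|\chi_\phi)}{n_*},
\qquad\text{where}\qquad
n_*=n\left(1-\frac{\min(n,d)}{\max(n,d)+k}\right).
$$

The lower bound holds for every group and all $n,d,k$, without the $o(1)$. The upper bound requires multiplicities of size $o(\min(n,d,k))$, and that $n\ge d$ or $n\le k$. The last condition is automatic when $k\ge d-1$.

The number $n_*$ is an effective sample size. For $n>d+1$, averaging has effective sample size $n-d-1$, while equivariant retraining has about $n$. Since $n_*=n-d+dk/(n+k)$, a fraction $k/(n+k)$ of the lost examples can be recovered from the weights. For $n\le d+1$ the worst-case risk of averaging is infinite, but $n_*$ remains positive.

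Section 4 describes the dependence between the two parts of $W$. Section 5 shows that, for $n>d+1$, averaging is minimax in exactly four families of cases, one of which contains invariance. Section 6 gives the main result, and Section 7 lists what remains open.

## 2 Related Work

**Implementations.** Alternatives to the full group average include frame averaging (Puny et al., 2022) and canonicalisation (Kaba et al., 2023). Tahmasebi & Weber (2026) determine how many group elements are needed to approximate the average at test time, without claiming that the average is optimal. Shanmugam et al. (2021) improve on uniform test-time augmentation by fitting aggregation weights to labelled data. Zhou et al. (2026) symmetrise pre-trained physics models, and observe for non-compact groups that this does not consistently outperform training a symmetric model.

**Learning and Generalisation.** The closest work is Elesedy & Zaidi (2021), whose regression model we use with Gaussian noise. Elesedy (2021) extends their analysis to kernels. Chen et al. (2020) interpret augmentation as variance reduction, and Mei et al. (2021) compare averaged kernel predictors with invariant ones. These works analyse particular procedures. We know of no earlier result that optimises over all ways of symmetrising a trained model.

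**Statistical Tools.** The matrix $t$ law of regression coefficients is classical (Kshirsagar, 1961; Dickey, 1967). Our construction adapts feasible generalised least squares (Zellner, 1962; Rao, 1967), with the weights playing the role of the observations. Our lower bounds use diffuse priors (Girshick & Savage, 1951) and the van Trees method (Gill & Levit, 1995). Theorem 4 is in the spirit of the characterisation of the normal law by Kagan et al. (1965). The cubic condition in its proof was suggested by the theory of bicontractive projections (Friedman & Russo, 1987).

## 3 Preliminaries

**Notation and Technicalities.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semi-definite order. For a real random variable, $|x|_q=(\mathbb E|x|^q)^{1/q}$. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. The letter $C$ denotes absolute constants that may change between lines. We set

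$$
u=\min(n,d),\qquad v=\max(n,d),\qquad \nu=v-u,\qquad L=\min(u,k),
$$

so that $uv=nd$ and $n_*=n(\nu+k)/(v+k)$. Bases of random subspaces are chosen as measurable functions of those subspaces. Estimators are set to zero on null sets where their definitions fail.

**Equivariance.** A compact group $\mathcal G$ acts by orthogonal representations $\phi$ on $\mathbb R^d$ and $\psi$ on $\mathbb R^k$. All irreducible representations are over $\mathbb R$. The Haar average

$$
\Psi(W)=\int_{\mathcal G}\phi(g)W\psi(g^{-1})\,\mathrm dg
$$

is the orthogonal projection of $\mathbb R^{d\times k}$ onto the space $S$ of equivariant matrices. Its kernel $A$ is the anti-symmetric space. We write $s=\dim S=(\chi_\psi|\chi_\phi)$ and assume $s\ge1$.

Suppose that a random matrix $Z$ has centred, mutually uncorrelated columns, each with covariance $\preceq cI$. Summing over an orthonormal basis of $S$ gives

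$$
\mathbb E\|\Psi(Z)\|_F^2\le cs, \tag{1}
$$

with equality if every covariance equals $cI$.

**Symmetrisers.** The training data are $X\in\mathbb R^{n\times d}$ and $Y=X\Theta+\xi$. Here $\Theta\in S$, and $X/\sigma_X$ and $\xi/\sigma_\xi$ are independent Gaussian matrices. The trained model is $x\mapsto W^\top x$ with $W=X^+Y$.

A *symmetriser* is a measurable map $T:\mathbb R^{d\times k}\to S$. Its excess test error and the minimax risk are

$$
R(T,\Theta)=\sigma_X^2\,\mathbb E\|T(W)-\Theta\|_F^2,\qquad R^*=\inf_T\sup_{\Theta\in S}R(T,\Theta).
$$

The infimum allows $T$ to depend on $n$, $\sigma_X$ and $\sigma_\xi$. In Section 4 and in all proofs we rescale so that $\sigma_X=\sigma_\xi=1$.

## 4 The Anti-Symmetric Part of a Trained Model

### 4.1 Setup

For an integer $\nu\ge0$, let $t_\nu(a,c)$ be the law of $G^{-1/2}\Gamma$. Here $\Gamma$ is an $a\times c$ Gaussian matrix, and $G$ is an independent $a\times a$ standard Wishart matrix with $\nu+a$ degrees of freedom. We recall its standard properties.

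**Lemma 1.** Let $Z\sim t_\nu(a,c)$.

1. The density of $Z$ is proportional to $\det(I+ZZ^\top)^{-(\nu+a+c)/2}$. In particular, it is invariant under left and right orthogonal transformations.
2. Transposing $Z$, or deleting rows or columns, gives a $t_\nu$ matrix of the new size.
3. If $Z=[Z_1,D]$ and $D$ has $c'$ columns, then $(I+DD^\top)^{-1/2}Z_1\sim t_{\nu+c'}(a,c-c')$, independently of $D$.
4. If $\nu\ge2$, the entries are centred and uncorrelated with variance $1/(\nu-1)$.

*Proof.* Integrating out $G$ gives the density, which is preserved by transposition. Deletion of columns is immediate from the definition, and deletion of rows follows by transposing. For part 3, put $V=(I+DD^\top)^{-1/2}Z_1$ and use

$$
\det(I+ZZ^\top)=\det(I+DD^\top)\det(I+VV^\top).
$$

Part 4 follows from the inverse Wishart mean $\mathbb EG^{-1}=I/(\nu-1)$. ∎

### 4.2 The Structure of the Error

Let $E$ be the row space of $X$. Let the columns of $U\in\mathbb R^{d\times u}$ be an orthonormal basis of $E$, and put $P=UU^\top$. Then

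$$
W=P\Theta+Z,\qquad Z=X^+\xi=PZ.
$$

**Lemma 2.** The subspace $E$ is uniformly distributed, and $U^\top Z\sim t_\nu(u,k)$ independently of $E$. The law of $Z$ is invariant under left and right orthogonal transformations.

*Proof.* Given $X$, the columns of $U^\top Z$ are independent $\mathcal N(0,G^{-1})$, where $G=U^\top X^\top XU$. If $n\ge d$, then $G$ is Wishart with $n$ degrees of freedom.

Suppose $n<d$. Rotational invariance shows that $E$ is uniform and independent of the eigenvalues of $G$. It also shows that, given $E$, the law of $G$ is invariant under orthogonal conjugation. The eigenvalues are those of $XX^\top$, so $G$ is Wishart with $d$ degrees of freedom, independently of $E$. The last statement follows from the invariance of $X$ and $\xi$. ∎

We have $\mathbb EP=(u/d)I$ and $\mathbb E(X^\top X)^+=rI$. Here $r=u/(d(\nu-1))$ if $\nu\ge2$, and $r=\infty$ otherwise (Elesedy & Zaidi, 2021, Appendix A.1). By (1) and Jensen's inequality, averaging satisfies

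$$
R(\Psi,\Theta)\ge(1-u/d)^2\|\Theta\|_F^2+rs, \tag{2}
$$

with equality when $n\ge d$.

The entries of $Z$ are dependent even when they are uncorrelated. The following example shows how to use this.

**Example 3.** Let $\pi,\pi_1,\pi_2$ be distinct one-dimensional representations of $C_2\times C_2$. Take $\phi=\pi\oplus\pi_1$ and $\psi=\pi\oplus\pi_2$, so only $\Theta_{11}$ can be non-zero. Averaging returns $W_{11}$, with risk $1/(n-3)$. Consider instead

$$
W_{11}-\frac{W_{12}W_{22}W_{21}}{1+W_{22}^2}.
$$

The correction uses only anti-symmetric entries. Applying Lemma 1(3) to the columns of $Z$, and then to the entries of its second column, gives the risk

$$
\frac1{n-2}\,\mathbb E\left[1+\frac{Z_{12}^2}{1+Z_{22}^2}\right]=\frac{n-1}{(n-2)^2}.
$$

This is smaller for every $n\ge3$. At $n=3$ it equals $2$, while averaging has infinite risk.

## 5 When Averaging is Optimal

**Theorem 4.** Let $n>d+1$. Averaging is minimax if and only if at least one of the following holds:

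- (a) $\phi$ or $\psi$ is a multiple of a single one-dimensional representation;
- (b) both are sums of copies of the same two one-dimensional representations;
- (c) both are multiples of the same irreducible representation by rotations of the plane;
- (d) $d=k=2$, and $\phi\cong\psi$ is irreducible.

In every other case there is a symmetriser whose risk is independent of $\Theta$ and strictly smaller than that of averaging.

Case (a) includes invariance. The improvement is therefore specific to equivariant problems.

*Proof.* **The four cases.** We first check that the reflection $\iota(Z)=Z-2\Psi(Z)$ preserves singular values.

- In (a), $\iota$ is multiplication on one side by an orthogonal matrix.
- In (b), $\iota(Z)=-(P_1-P_2)Z(P_1'-P_2')$, where $P_i$ and $P_i'$ are the isotypic projections.
- In (c), $\iota(Z)=-J_dZJ_k^\top$, where $J_d$ and $J_k$ rotate each copy of the plane by a right angle.
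- In (d), identify $\phi$ with $\psi$. Unless (c) applies, $S=\mathbb RI$, and $\iota(Z)=Z-\operatorname{Tr}(Z)I=-J_2Z^\top J_2^\top$.

By Lemmas 1 and 2, $\iota$ preserves the law of $Z$. Writing $Z=Z_S+Z_A$, we obtain $\mathbb E[Z_S\mid Z_A]=0$.

Take the prior $\Theta=t\Gamma$, with $\Gamma$ standard Gaussian on $S$. The Bayes risk is $\mathbb E\|Z_S-\mathbb E[Z_S\mid W]\|_F^2$. The posterior law of $Z_S$ is its law given $Z_A$, reweighted by

$$
z\mapsto\exp\left(-\tfrac12\|\Gamma+(Z_S-z)/t\|_F^2\right).
$$

As $t\to\infty$ these weights are bounded by one and tend to a positive constant. Dominated convergence gives $\mathbb E[Z_S\mid W]\to0$ almost surely. By Fatou's lemma, $R^*\ge\mathbb E\|Z_S\|_F^2$, which is the risk of averaging.

**An improvement from a witness.** Call $Q\in A$ a *witness* if it has exactly two distinct non-zero singular values and $QQ^\top Q\notin A$. Let $Q$ be a witness and put $H=(X^\top X)^{-1}$. Gaussian integration by parts, conditional on $X$, gives

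$$
\mathbb E[Z\sin\langle Q,Z\rangle]=\bar HQ,\qquad \bar H=\mathbb E\big[He^{-\operatorname{Tr}(HQQ^\top)/2}\big].
$$

Work in an eigenbasis of $QQ^\top$, with eigenvalues $\omega_i$. The law of $H$ is invariant under changes of sign of the coordinates, so $\bar H$ is diagonal. Exchanging coordinates $i$ and $j$ gives

$$
2(\bar H_{ii}-\bar H_{jj})
=\mathbb E\Big[(H_{ii}-H_{jj})\big(1-e^{(\omega_i-\omega_j)(H_{ii}-H_{jj})/2}\big)e^{-\operatorname{Tr}(HQQ^\top)/2}\Big].
$$

This vanishes if $\omega_i=\omega_j$. Otherwise the integrand almost surely has a fixed, non-zero sign. Since $Q$ has two distinct non-zero singular values, it follows that $\bar HQ=\alpha Q+\beta QQ^\top Q$ with $\beta\ne0$. Hence $\Theta_0=\Psi(\bar HQ)$ is non-zero.

Define

$$
T(W)=\Psi(W)-\Theta_0\sin\langle Q,W\rangle.
$$

Because $\langle Q,W\rangle=\langle Q,Z\rangle$, its risk is independent of $\Theta$ and equals

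$$
\mathbb E\|Z_S\|_F^2-\|\Theta_0\|_F^2\big(2-\mathbb E\sin^2\langle Q,Z\rangle\big)<\mathbb E\|Z_S\|_F^2.
$$

**Existence of witnesses.** Suppose that there is no witness. Since $s\ge1$, some irreducible $\pi$ occurs in both representations. We identify its copies isometrically, and extend matrices between subrepresentations by zero. A symmetric matrix commuting with $\pi$ is scalar, so traceless symmetric matrices on $\pi$ belong to $A$.

If $\dim\pi\ge3$, then $\operatorname{diag}(2,-1,-1,0,\dots,0)$ is a witness, because its cube has non-zero trace. So $\dim\pi\le2$.

Suppose $\dim\pi=2$ and $\phi$ contains $\pi\oplus\pi'$, with $\pi'$ irreducible. Consider

$$
Q=\begin{pmatrix}\operatorname{diag}(1,-1)\\ ye_1^\top\end{pmatrix},
$$

where $y$ is a unit vector in $\pi'$. Then $Q^\top Q=\operatorname{diag}(2,1)$, and the upper block of $QQ^\top Q$ has trace one. So $Q$ is a witness whenever $ye_1^\top\in A$. This holds for every $y$ if $\pi'\not\cong\pi$. It holds for $y=e_2$ if $\pi'=\pi$ contains a reflection, since the commutant of $\pi$ is then scalar. The transposed argument applies to $\psi$. Only (c) and (d) remain.

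Finally, suppose that every shared irreducible is one-dimensional. Assume $\phi$ contains $\pi_1$ and $\psi$ contains $\pi_2$, where $\pi,\pi_1,\pi_2$ are pairwise inequivalent irreducibles. Choose a unit vector in each summand, and let $Q=\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ with rows indexed by $(\pi,\pi_1)$ and columns by $(\pi,\pi_2)$. This is a witness, because $(Q^3)_{11}=1$. So no such pair $\pi_1,\pi_2$ exists. Either (a) holds, or all constituents other than $\pi$ are equivalent to one shared irreducible, which gives (b). ∎

## 6 Generalisation of Optimally Symmetrised Models

Let $M$ be the largest multiplicity of an irreducible representation in $\phi$ or $\psi$, and put

$$
\varepsilon=\frac{M+\log L}{L}.
$$

**Theorem 5.** There are absolute constants $C,\varepsilon_0>0$ such that the following hold.

- For all $\mathcal G,\phi,\psi$ and $n$,
$$
R^*\ge\sigma_\xi^2\,\frac{(\chi_\psi|\chi_\phi)}{n_*}.
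$$
- Suppose $\varepsilon\le\varepsilon_0$, and that $n\ge d$ or $n\le k$. The symmetriser $T$ of Section 6.2 uses only $W$, $n$ and the representations. It is unbiased, its risk does not depend on $\Theta$, and
$$
R(T,\Theta)\le(1+C\varepsilon)\,\sigma_\xi^2\,\frac{(\chi_\psi|\chi_\phi)}{n_*}.
$$

By (2), averaging has two defects. Its risk diverges at the interpolation threshold, and below the threshold its bias grows with the target. Under the conditions of the theorem, both can be removed after training.

For comparison, let $R_{\mathrm{re}}$ be the risk of retraining by least squares over $S$. Appendix B.2 checks that, for $n>4M+1$,

$$
\frac{\sigma_\xi^2s}{n}\le R_{\mathrm{re}}\le\frac{\sigma_\xi^2s}{n-4M-1}. \tag{3}
$$

If $k\ge d$, then $n_*$ is increasing in $n$ and $n_*\ge n/2$. To leading order, the optimal risk then has no double descent and is at most twice the risk of retraining.

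**Example 6 (Convolutions).** Let $C_d$ act by cyclic shifts on inputs and outputs, so $k=s=d$ and $M=1$. As $d\to\infty$, the worst-case risks divided by $\sigma_\xi^2$ have the following limits.

| $n/d$ | Averaging | Optimal symmetriser | Retraining |
|---|---|---|---|
| $1/2$ | $\infty$ | $8/3$ | $2$ |
| $1$ | $\infty$ | $2$ | $1$ |
| $5/4$ | $4$ | $36/25$ | $4/5$ |
| $2$ | $1$ | $3/4$ | $1/2$ |

**Example 7 (Transitive actions).** In a transitive permutation representation, Frobenius reciprocity bounds the multiplicity of each irreducible by its dimension. So if $\mathcal G$ permutes both the input and the output coordinates transitively, then $M\le\sqrt{\max(d,k)}$. When $n,d,k$ are comparable, $\varepsilon=O(d^{-1/2})$ uniformly over all such groups.

### 6.1 The Lower Bound

*Proof of the first part of Theorem 5.* Take the prior $\Theta=t\Gamma$ as before, and reveal $E$ to the symmetriser. Put $N=v+k$. By Lemmas 1 and 2, the joint log-density of $(\Theta,U^\top W)$ given $E$ has gradient in $\Theta\in S$ equal to

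$$
J=N\,\Psi\big((I+ZZ^\top)^{-1}Z\big)-\Theta/t^2.
$$

If $T$ has finite Bayes risk, integration by parts in $\Theta$ gives $\mathbb E\langle T(W)-\Theta,J\rangle=s$. By Cauchy–Schwarz, the Bayes risk is at least $s^2/\mathbb E\|J\|_F^2$.

The law of $(I+ZZ^\top)^{-1}Z$ is invariant under left and right orthogonal transformations. Its entries are therefore centred and uncorrelated with equal variances. Since $Z$ is independent of $\Theta$, equation (1) gives

$$
\mathbb E\|J\|_F^2=\frac{sN^2}{dk}\,\mathbb E\|(I+ZZ^\top)^{-1}Z\|_F^2+\frac s{t^2}.
$$

Represent $U^\top Z$ as $(\Gamma_1^\top\Gamma_1)^{-1/2}\Gamma_2^\top$, with independent Gaussian matrices of sizes $v\times u$ and $k\times u$. Then

$$
\|(I+ZZ^\top)^{-1}Z\|_F=\|\Gamma_1(\Gamma_1^\top\Gamma_1+\Gamma_2^\top\Gamma_2)^{-1}\Gamma_2^\top\|_F.
$$

The matrix on the right is the off-diagonal $v\times k$ block of a uniformly random rank-$u$ orthogonal projection in $\mathbb R^N$. Each off-diagonal entry of such a projection has second moment

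$$
\frac{u(N-u)}{N(N-1)(N+2)}
$$

(Elesedy & Zaidi, 2021, Appendix A.2, where the lemma is credited to Sawin). Using $uv=nd$ and $(N-1)(N+2)\ge N^2$, we obtain

$$
\mathbb E\|J\|_F^2\le s\,\frac{n(N-u)}N+\frac s{t^2}=sn_*+\frac s{t^2}.
$$

Letting $t\to\infty$ completes the proof. ∎

### 6.2 An Optimal Symmetriser

The construction uses the group through the following block structure. Put $b=4M$.

**Lemma 8.** After an orthogonal change of output coordinates, the columns can be partitioned into blocks of sizes $1\le p_i\le b$ with the following property. There are matrices $B_i\in\mathbb R^{d\times m_i}$, with $0\le m_i\le b$, orthonormal columns and mutually orthogonal ranges, such that block $i$ of every $\Theta\in S$ has the form $B_i\theta_i$.

*Proof.* The commutant $\mathbb D$ of a real irreducible representation $V$ is a division algebra of dimension at most four. It is closed under transposition. So $V$ is an orthogonal sum of $\mathbb D$-invariant subspaces $V_l=\mathbb Dx_l$, each of dimension at most four.

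An equivariant map preserves isotypic types. Between components $V^p$ and $V^m$ it is a matrix with entries in $\mathbb D$, so it sends $V_l^p$ into $V_l^m$. Take these pairs of subspaces, with $p\ge1$, as the blocks. ∎

A subscript on $W$ or $Z$ now selects blocks of columns. For $F$ of full column rank and $\Sigma$ positive definite, define the generalised least-squares matrices

$$
\Omega(F,\Sigma)=(F^\top\Sigma^{-1}F)^{-1},\qquad \Lambda(F,\Sigma)=\Omega(F,\Sigma)F^\top\Sigma^{-1}.
$$

Note that $\Lambda(F,\Sigma)F=I$. Lemma 1(3) suggests estimating each $\theta_i$ with $\Sigma=I+DD^\top$, where $D$ is the noise in the other blocks. This noise is not observed, so we first estimate it from submatrices of $W$ that contain no signal.

**Step 0: the span of the inputs.** If $n\ge d$, then $E=\mathbb R^d$. If $n<d$ and $n\le k$, then $Y$ almost surely has rank $n$, so $E$ is the column space of $W$. In both cases $U$ is available.

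**Step 1: pure noise.** For each pair of blocks $i,j$, possibly equal, choose a set $K$ of blocks other than $i,j$, and an integer $\ell$, as follows.

- If $n\le d/2$, let $K$ be a single block and put $\ell=1$.
- If $n>d/2$, order the other blocks by increasing $m_l/p_l$. Let $K$ be the shortest initial segment with at least $k/8$ columns, and put $\ell=\lceil L/8\rceil$.

Let $U_{ij}$ be an orthonormal basis of the vectors in $E$ orthogonal to every $B_l$ with $l\in K$. Let $a$ be its number of columns. Set

$$
D_{ij}=U_{ij}^\top W_K=U_{ij}^\top Z_K.
$$

To estimate the squared noise scale, take the squared distance from the first column of $D_{ij}$ to the span of columns $2,\dots,\ell$. Multiply it by $(\nu+\ell)/(a-\ell+1)$ and call the result $\lambda_{ij}$.

**Step 2: pilot estimates.** For $j\ne i$, put

$$
\tilde\theta_{ij}=\Lambda\big(U_{ij}^\top B_j,\ \lambda_{ij}I+D_{ij}D_{ij}^\top\big)\,U_{ij}^\top W_j.
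$$

Collect the residuals in the matrix $\widehat D_i=U^\top[W_j-B_j\tilde\theta_{ij}]_{j\ne i}$.

**Step 3: refit and average.** Put

$$
\hat\theta_i=\Lambda\big(U^\top B_i,\ \lambda_{ii}I+\widehat D_i\widehat D_i^\top\big)\,U^\top W_i,
\qquad T(W)=\Psi\big([B_i\hat\theta_i]_i\big).
$$

Blocks with $m_i=0$ are estimated by zero throughout. Given the blocks, $T$ takes polynomially many matrix operations. It satisfies $T(cW)=cT(W)$ for $c>0$, so rescaling to $\sigma_X=\sigma_\xi=1$ loses no generality. Its risk is bounded in Appendix B.1.

## 7 Open Questions

**Few Outputs.** When $k<n<d$, the weights do not determine $E$, and we have proved only the lower bound. The upper bound still holds if $E$ is supplied, since the restriction on $n$ is used only in Step 0. What is the minimax risk without it?

**Non-Linear Models.** Our proofs rely on the matrix $t$ law of the error. The underlying mechanism is that all outputs are fitted on the same inputs, which is also true of kernel methods and neural networks. Can their anti-symmetric parts be used in the same way?

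## A Useful Facts

### A.1 Inverses

**Lemma 9.** Let $\Gamma$ be an $a\times m$ Gaussian matrix and let $q\ge1$. Then $\big|\|\Gamma\|^2\big|_q\le C(a+m+q)$. If $a\ge2m+8q$, then $\big|\|(\Gamma^\top\Gamma)^{-1}\|\big|_q\le C/a$. Consequently, if $V\sim t_\nu(m,c)$ and $\nu\ge m+8q$, then

$$
\big|\|V\|^2\big|_q\le C(m+c+q)/\nu.
$$

*Proof.* Integrate the tail bounds

$$
\mathbb P\big(\|\Gamma\|>\sqrt a+\sqrt m+t\big)\le e^{-t^2/2},\qquad
\mathbb P\Big(\|\Gamma^+\|>\frac{e\sqrt a}{a-m+1}\,t\Big)\le t^{-(a-m+1)}.
$$

The first holds for $t\ge0$ (Davidson & Szarek, 2001, Theorem II.13). The second holds for $t\ge1$ and $a-m\ge4$ (Halko et al., 2011, Proposition 10.4). The bound on $V$ follows from its definition and independence. ∎

### A.2 Generalised Least Squares

**Lemma 10.** Let $B\in\mathbb R^{d'\times m}$ have orthonormal columns, and let $U'$ be an orthonormal basis of a uniform $a$-dimensional subspace of $\mathbb R^{d'}$. Let $D\sim t_\nu(a,c)$ be independent of $U'$. Put $F=U'^\top B$ and $\Omega=\Omega(F,I+DD^\top)$. If $q\ge1$ and $a\ge2m+8q$, then

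$$
\mathbb E\Omega=\frac{d'-m-1}{a-m-1}\Big(1+\frac c{\nu+a-m-1}\Big)I,\qquad
\big|\|\Omega\|\big|_q\le C\,\frac{d'}a\Big(1+\frac c{\nu+a}\Big).
$$

*Proof.* Condition on $F$, and rotate $\mathbb R^a$ so that the columns of $F(F^\top F)^{-1/2}$ are the first $m$ coordinate vectors. Split $D$ accordingly into row blocks $D_1,D_2$. The Schur complement formula gives

$$
\Omega=(F^\top F)^{-1/2}(I+VV^\top)(F^\top F)^{-1/2},\qquad V=D_1(I+D_2^\top D_2)^{-1/2}.
$$

By Lemma 1, $V\sim t_{\nu+a-m}(m,c)$, independently of $F$. So $\mathbb EVV^\top=cI/(\nu+a-m-1)$, and Lemma 9 bounds the moments of $\|V\|^2$.

Let $\Gamma$ be a $d'\times m$ Gaussian matrix, with first $a$ rows $\Gamma_1$ and remaining rows $\Gamma_2$. The matrix $(F^\top F)^{-1}$ has a conjugation-invariant law. Its eigenvalues are distributed as those of $(\Gamma_1^\top\Gamma_1)^{-1}\Gamma^\top\Gamma$. Taking traces shows that its mean is $\big(1+\frac{d'-a}{a-m-1}\big)I$. These eigenvalues are at most $1+\|\Gamma_2\|^2\|(\Gamma_1^\top\Gamma_1)^{-1}\|$, whose $L^q$ norm is at most $Cd'/a$ by Lemma 9. ∎

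The next lemma shows that errors in the weighting matrix have only a second-order effect.

**Lemma 11.** Let $\Sigma=I+DD^\top$ and $\widehat\Sigma=\lambda I+\widehat D\widehat D^\top$, with $\lambda>0$. Put $\eta=\|\widehat D-D\|$ and $\Lambda=\Lambda(F,\widehat\Sigma)$. Then

$$
\Lambda\Sigma\Lambda^\top\preceq\frac{\lambda+\lambda^{-1}}2\,(1+\eta^2)^2\,\Omega(F,\Sigma).
$$

*Proof.* Write $\eta=2\sinh t$. We have

$$
[I,\widehat D]=[I,D]\begin{pmatrix}I&\widehat D-D\\0&I\end{pmatrix}.
$$

The last matrix and its inverse have norm at most $e^t$. So $e^{-2t}\Sigma\preceq I+\widehat D\widehat D^\top\preceq e^{2t}\Sigma$. Hence the spectrum of $H=\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}$ lies in an interval $[\alpha,\beta]$ with $\log(\beta/\alpha)=|\log\lambda|+4t$.

If $O$ has orthonormal columns, then

$$
O^\top HO\preceq(\alpha+\beta)I-\alpha\beta\,O^\top H^{-1}O\preceq\frac{(\alpha+\beta)^2}{4\alpha\beta}\,(O^\top H^{-1}O)^{-1}.
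$$

This is the matrix Kantorovich inequality (Marshall & Olkin, 1990). Take $O=\widehat\Sigma^{-1/2}F\,\Omega(F,\widehat\Sigma)^{1/2}$, and multiply on both sides by $\Omega(F,\widehat\Sigma)^{1/2}$. This gives the claim with constant $\cosh^2(\frac12|\log\lambda|+2t)$. By log-convexity of $\cosh$, that constant is at most $\cosh(\log\lambda)\cosh4t$. Finally, $\cosh4t=1+2\eta^2+\eta^4/2\le(1+\eta^2)^2$. ∎

## B Additional Proofs

### B.1 Proof of the Upper Bound in Theorem 5

Put $h=\lceil8+\log L\rceil$, so that $b+h\le13\varepsilon L$. We apply Lemmas 9 and 10 only with $m\le b$ and $q\le6h$, and with the relevant dimension or degrees of freedom at least $L/8$. Their hypotheses therefore hold once $\varepsilon_0$ is small enough.

**The pure noise matrices.** Fix $i,j$, and write $\kappa=\sum_{l\in K}p_l$ and $\rho=\sum_{l\in K}m_l$. If $n\le d/2$, then $\rho,\kappa\le b$ and $\nu\ge d/2$. If $n>d/2$, the ordering of the blocks gives

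$$
\rho\le\frac{d\kappa}{k-2b}\le\frac{d(k/8+b)}{k-2b}\le\frac d4\le\frac u2.
$$

In both cases, almost surely,

$$
a=u-\rho\ge u/2,\qquad \nu+a\ge v/2,\qquad \nu+\kappa\ge\nu+\ell\ge L/8. \tag{4}
$$

By rotational invariance, the range of $U_{ij}$ is uniform within the orthogonal complement of the ranges of the $B_l$, $l\in K$. That complement contains the range of $B_j$. By Lemmas 1 and 2, $U_{ij}^\top Z\sim t_\nu(a,k)$, independently of $E$.

**The scale estimates.** Let $D'$ consist of columns $2,\dots,\ell$ of $D_{ij}$. By Lemma 1(3), the first column is $(I+D'D'^\top)^{1/2}$ times an independent $t_{\nu+\ell-1}(a,1)$ vector. Its component orthogonal to the columns of $D'$ therefore has law $t_{\nu+\ell-1}(a-\ell+1,1)$.

It follows that $\lambda_{ij}$ is distributed as $x/y$, where $x$ and $y$ are independent chi-squared variables divided by their degrees of freedom. These are $a-\ell+1$ and $\nu+\ell$, both at least $L/8$. Put

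$$
\zeta_{ij}=\frac{\lambda_{ij}+\lambda_{ij}^{-1}}2-1\overset{d}{=}\frac{(x-y)^2}{2xy}.
$$

By Lemma 9, the $L^{6h}$ norms of $x^{\pm1}$ and $y^{\pm1}$ are at most $C$. Also $|x-y|_{16}\le CL^{-1/2}$. Hence

$$
|1+\zeta_{ij}|_{6h}\le C,\qquad |\zeta_{ij}|_4\le C/L. \tag{5}
$$

**The pilot errors.** Let $j\ne i$ and $\delta_{ij}=\tilde\theta_{ij}-\theta_j$. Let $\Lambda$ be the matrix used in Step 2, and put $\Sigma=I+D_{ij}D_{ij}^\top$. By Lemma 1(3),

$$
\delta_{ij}=\Lambda\Sigma^{1/2}V,\qquad V\sim t_{\nu+\kappa}(a,p_j),
$$

where $V$ is independent of $(E,D_{ij})$.

Write $\Lambda\Sigma^{1/2}=(\Lambda\Sigma\Lambda^\top)^{1/2}O^\top$. The matrix $O$ has orthonormal columns and is a function of $(E,D_{ij})$, so $O^\top V\sim t_{\nu+\kappa}(m_j,p_j)$. Lemma 11 with $\eta=0$ gives

$$
\|\delta_{ij}\|^2\le(1+\zeta_{ij})\,\|\Omega(U_{ij}^\top B_j,\Sigma)\|\,\|O^\top V\|^2.
$$

Hölder's inequality, (4), (5) and Lemmas 9 and 10 now yield

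$$
\big|\|\delta_{ij}\|^2\big|_{2h}\le C\,\frac du\Big(1+\frac\kappa v\Big)\frac{b+h}{\nu+\kappa}\le C\varepsilon. \tag{6}
$$

For the last inequality when $n\le d/2$, use $\kappa\le v$ and $\nu\ge d/2$. When $n>d/2$, use $d/u\le2$ and $(1+\kappa/v)/(\nu+\kappa)\le1/\kappa+1/v\le9/L$.

**The residuals.** Fix $i$, and put $D=U^\top[Z_j]_{j\ne i}$ and $\eta=\|\widehat D_i-D\|$. Then $\widehat D_i-D=-U^\top[B_j\delta_{ij}]_{j\ne i}$, so

$$
\eta^2\le\sup_{x\in E,\ \|x\|=1}\ \sum_{j\ne i}\|B_j^\top x\|^2\|\delta_{ij}\|^2.
$$

The weights $\|B_j^\top x\|^2$ sum to at most one, and each is at most $\|PB_j\|_F^2$. Jensen's inequality gives

$$
\eta^{2h}\le\sum_{j\ne i}\|PB_j\|_F^2\,\|\delta_{ij}\|^{2h}.
$$

For a fixed unit vector $y$, we have $\mathbb E\|Py\|^4=\frac{u(u+2)}{d(d+2)}\le3u^2/d^2$. Since $\sum_jm_j\le\min(d,bk)$,

$$
\sum_j\big|\|PB_j\|_F^2\big|_2\le\sqrt3\,\frac ud\sum_jm_j\le\sqrt3\min(u,bk)\le\sqrt3L^2.
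$$

By Cauchy–Schwarz, (6) and $h\ge\log L$,

$$
|\eta^2|_h\le(\sqrt3L^2)^{1/h}\,C\varepsilon\le C\varepsilon. \tag{7}
$$

**The final errors.** Now let $\Lambda$ be the matrix used in Step 3. Put $\Sigma=I+DD^\top$ and $\Omega=\Omega(U^\top B_i,\Sigma)$. None of the sets $K$ chosen for this $i$ contains block $i$, so $\Lambda$ is a function of $(E,D)$. By Lemma 1(3),

$$
\hat\theta_i-\theta_i=\Lambda\Sigma^{1/2}V,\qquad V\sim t_{\nu+k-p_i}(u,p_i),
$$

with $V$ independent of $(E,D)$.

Put $\gamma=(1+\zeta_{ii})(1+\eta^2)^2-1$. By (5), (7) and $h\ge8$, we have $|\gamma|_2\le C\varepsilon$. By Lemmas 1(4) and 11, each column of $\hat\theta_i-\theta_i$ is centred, with covariance

$$
\frac{\mathbb E[\Lambda\Sigma\Lambda^\top]}{\nu+k-p_i-1}
\preceq\frac{\mathbb E\Omega+|\gamma|_2\,\big|\|\Omega\|\big|_2\,I}{\nu+k-p_i-1}.
$$

Apply Lemma 10 with $d'=d$, $a=u$ and $c=k-p_i$. Since $m_i+1$ and $p_i+1$ are at most $C\varepsilon L$, the covariance is at most

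$$
(1+C\varepsilon)\,\frac du\Big(1+\frac kv\Big)\frac1{\nu+k}\,I=\frac{1+C\varepsilon}{n_*}\,I. \tag{8}
$$

**The final average.** The error matrix $\mathcal E=[B_i(\hat\theta_i-\theta_i)]_i$ is a function of $(E,Z)$ that does not involve $\Theta$.

Change the sign of one column of $Z$. This preserves the law of $(E,Z)$, and it leaves every $\lambda_{ij}$ and every $D_{ij}D_{ij}^\top$ unchanged. In each $\widehat D_i$ it changes only the sign of the corresponding column, if that column is present. So every $\widehat D_i\widehat D_i^\top$ is also unchanged, and the only effect on $\mathcal E$ is to negate that column.

Distinct columns of $\mathcal E$ are therefore uncorrelated. Since $T(W)-\Theta=\Psi(\mathcal E)$, the symmetriser is unbiased and its risk is independent of $\Theta$. By (1) and (8), that risk is at most $(1+C\varepsilon)s/n_*$. ∎

### B.2 Proof of (3)

Regress each $Y_i$ on $XB_i$ and multiply the coefficients by $B_i$. The resulting errors have uncorrelated columns with covariance $\preceq I/(n-b-1)$. Applying $\Psi$ gives an estimator that is linear and unbiased given $X$, with risk at most $s/(n-b-1)$ by (1). By the Gauss–Markov theorem, least squares over $S$ does at least as well.

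Given $X$, the risk of least squares over $S$ is the trace of the inverse of the operator $\Theta'\mapsto\Psi(X^\top X\Theta')$ on $S$. This operator has mean $n$ times the identity, so Jensen's inequality gives $R_{\mathrm{re}}\ge s/n$. ∎

## References

Chen, S., Dobriban, E., and Lee, J. H. A group-theoretic framework for data augmentation. *JMLR*, 21, 2020.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

Dickey, J. M. Matricvariate generalizations of the multivariate t distribution and the inverted multivariate t distribution. *Ann. Math. Statist.*, 38, 1967.

Elesedy, B. Provably strict generalisation benefit for invariance in kernel methods. *NeurIPS*, 2021.

Elesedy, B. and Zaidi, S. Provably strict generalisation benefit for equivariant models. *ICML*, 2021. arXiv:2102.10333.

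Friedman, Y. and Russo, B. Conditional expectation and bicontractive projections on Jordan C\*-algebras and their generalizations. *Math. Z.*, 194, 1987.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

Girshick, M. A. and Savage, L. J. Bayes and minimax estimates for quadratic loss functions. *Second Berkeley Symposium*, 1951.

Halko, N., Martinsson, P.-G., and Tropp, J. A. Finding structure with randomness. *SIAM Review*, 53, 2011.

Kaba, S.-O., Mondal, A. K., Zhang, Y., Bengio, Y., and Ravanbakhsh, S. Equivariance with learned canonicalization functions. *ICML*, 2023.

Kagan, A. M., Linnik, Yu. V., and Rao, C. R. On a characterization of the normal law based on a property of the sample average. *Sankhyā A*, 27, 1965.

Kshirsagar, A. M. Some extensions of the multivariate t-distribution and the multivariate generalization of the distribution of the regression coefficient. *Proc. Cambridge Philos. Soc.*, 57, 1961.

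Marshall, A. W. and Olkin, I. Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Math.*, 40, 1990.

Mei, S., Misiakiewicz, T., and Montanari, A. Learning with invariances in random features and kernel models. *COLT*, 2021.

Puny, O. et al. Frame averaging for invariant and equivariant network design. *ICLR*, 2022.

Rao, C. R. Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Fifth Berkeley Symposium*, 1967.

Shanmugam, D., Blalock, D., Balakrishnan, G., and Guttag, J. Better aggregation in test-time augmentation. *ICCV*, 2021.

Tahmasebi, B. and Weber, M. Test-time symmetrization: scaling laws for model-agnostic learning under structure. arXiv:2611.24032, 2026.

Zellner, A. An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *JASA*, 57, 1962.

Zhou, W., Foit, V. F., Hogg, D. W., and Villar, S. Enforcing symmetries on pre-trained ML models for physics. arXiv:2611.08992, 2026.
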